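# Recognizing Uniform Saturation and Listing the Vertices of Unbounded Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality of a linear system is uniformly saturated when it is binding at some optimal solution of every solvable linear program over the system. Consider $m$ rational inequalities in $\mathbb R^n$ whose solution set has a vertex. If the given inequality defines a face of dimension $p$, we decide uniform saturation in time $m^{\min\{p,(n+p)/4\}}$, up to a polynomial factor. The same bound holds for listing the vertices of a polyhedron whose vertices span dimension $p$. Earlier methods give the exponent $\min\{p,n/2\}$. When the number of vertices is bounded, the exponent $n/3$ suffices.

In fixed dimension, we prove unconditionally that these exponents are optimal, up to an absolute additive constant, among tests that inspect only signs of maximal minors. For unrestricted algorithms in growing dimension, lowering the coefficient $1/2$ (general case) or $1/3$ (simplex faces) would give an exponential improvement over exhaustive search for satisfiability of formulas with $\nu$ variables and $\nu^{2-\delta}$ clauses of unbounded width.

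**Key Words:** linear systems, saturation, vertex enumeration, unbounded polyhedra, lower bounds.

**AMS subject classification:** 15A39, 52B55, 68Q25, 90C05.

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$, $T=\{1,\dots,m\}$, be a system of rational inequalities in $\mathbb R^n$ whose solution set $F$ is nonempty and contains no lines. Put $H_t:=\{x\mid a_t'x=b_t\}$, fix $s\in T$ with $a_s\neq0_n$, and let $F^s:=F\cap H_s$.

The index $s$ is *saturated* for a linear objective when one of its minimizers on $F$ belongs to $H_s$ (see Boot (1962) and Karwan et al. (1983)). Goberna et al. (2005) call $s$ *uniformly saturated* (US) when this happens for every nonzero objective that has a minimizer. Such an inequality can be turned into an equation before the objective is known, without changing the value of any solvable program. Their Proposition 3.1 gives

$$s\text{ is US}\iff \operatorname{extr}F\subset H_s. \tag{1}$$

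For the stronger property that all minimizers lie in $H_s$, they also found a condition on the coefficients, which linear programming can check. For uniform saturation itself their conditions are geometric.

No polynomial test should be expected. Deciding whether some vertex lies off a given constraint is NP-hard (Boros et al. (2011)), and so is deciding whether a list of vertices of an unbounded polyhedron is incomplete (Khachiyan et al. (2008)). The question is therefore which power of $m$ is needed.

Two general methods are available. One can traverse a perturbation of $F$, which has $O(m^{n/2})$ vertices by the upper bound theorem (McMullen (1970); see Avis and Fukuda (1992) and Chazelle (1993)). Alternatively, if the bounded faces have dimension at most $d$, the method of Eppstein and Löffler (2013) finds all the vertices with $O(m^d)$ linear programs. When the vertices span dimension $p$, the better of the two has worst-case exponent $\min\{p,n/2\}$. Having few vertices does not by itself help the first method, since there may be many unbounded edges.

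This paper shows that the governing exponent is

$$e(n,p):=\min\Big\{p,\ \frac{n+p}{4}\Big\},$$

which is smaller throughout the range $n/3<p<n$. For instance, it equals $3n/8$ at $p=n/2$. We write $O^*(\cdot)$ for bounds that omit a polynomial, of absolute degree, in the input length.

- Uniform saturation can be decided in time $O^*(m^{e(n,p)})$, where $p=\dim F^s$ (Theorem 3.1).
- The vertices of $F$ can be listed in time $O^*(m^{e(n,p)})$, where $p$ is now the dimension of their affine hull. If there are $V$ of them, time $O^*(V^3(Vm)^{n/3})$ also suffices (Theorem 4.1).
- In fixed dimension, a proof of uniform saturation from signs of maximal minors may need $\Omega(m^{e(n,p)-3})$ of them, and $\Omega(m^{\lfloor n/3\rfloor})$ even when $F^s$ is a simplex. Both exponents are attained up to an additive constant (Proposition 5.1 and Theorem 5.1).
- For unrestricted algorithms we give reductions from affine degeneracy testing and from satisfiability with clauses of unbounded width. They match the exponent for $p\le(n-1)/4$, at $p\approx n/3$ and at $p\approx n$ (Section 6).

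Several ideas come from earlier work. Lemma 2.2 is in substance due to Eppstein and Löffler (2013). Section 5 follows the adversary method of Erickson and Seidel (1995) and Erickson (1999); the latter proved that testing a convex hull in $\mathbb R^d$ for simpliciality needs $\Omega(m^{\lceil d/2\rceil-1})$ sign queries. Fukuda et al. (2018) studied redundancy through the signs of tableaux.

Section 6 uses deformed products (Amenta and Ziegler (1999)), the clause shortening of Schuler (2005), and the Chinese remainder packing of Williams (2018) and Chen (2020), recently refined by Saha et al. (2026). Knauer et al. (2015) used products of polygons to prove parameterized hardness, without a sharp exponent.

## 2 Preliminaries

For $S\subset T$ put $H_S:=\bigcap_{t\in S}H_t$ and $F_S:=F\cap H_S$, with $H_\emptyset=\mathbb R^n$. For $X\subset\mathbb R^n$ put $T(X):=\{t\mid X\subset H_t\}$. Every nonempty face $G$ of $F$ satisfies $\operatorname{aff}G=H_{T(G)}$. The recession cone of $F$ is $O^+F$. If $g(u)=a'u+b$ is affine, then $g(u,\lambda):=a'u+b\lambda$ is its homogenization. Polynomial solvability of linear programs and polynomial bounds on the size of basic solutions are used freely (Schrijver (1986)).

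A *basis* is a set $I$ of $n$ indices with linearly independent vectors $a_i$. Its *tableau* expresses every slack $a_t'x-b_t$ as an affine function of the slacks indexed by $I$.

Fix a basis $t_1=s,t_2,\dots,t_n$ and let $c:=\sum_r\epsilon^ra_{t_r}$. For a small enough rational $\epsilon>0$ of polynomial size, $c$ has three properties:

- it is positive on $O^+F\setminus\{0_n\}$;
- it takes distinct values at distinct vertices;
- it is smaller at the vertices in $H_s$ than at the others.

So $c$ has a unique minimizer on each nonempty face, and a face on which $c$ is bounded above is bounded. The words "lower" and "lowest" refer to $c$.

**Lemma 2.1.** *Let a nonempty polyhedron without lines in $\mathbb R^d$ be given by at most $m$ inequalities. Its vertices and the extreme rays of its recession cone can be listed in time $O^*(m^{d/2})$, by visiting $O(m^{d/2})$ bases.*

*Proof.* Lower the $t$-th right-hand side by $\epsilon^t$, with $\epsilon$ infinitesimal. The perturbed system is nondegenerate and has the same recession cone. It has $O(m^{d/2})$ vertices by the upper bound theorem, and its graph is connected, so pivoting visits them all. Each original vertex is the limit of one of them. Each extreme ray is the direction of an unbounded edge. $\square$

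The next lemma is contained in the proof of Lemma 2 of Eppstein and Löffler (2013). We include a short argument.

**Lemma 2.2.** *Let $w$ be a vertex of $F$ and let $h\ge0$ be an integer. Then at least one of the following holds:*

*(i) $w$ is the lowest point of $F_S$ for some $S$ with $|S|\le h$.*

*(ii) $w$ is the highest point of a bounded face of dimension $h+1$.*

*Proof.* Perturb the cone $C:=\{d\mid a_t'd\ge0,\ t\in T(\{w\})\}$ as in Lemma 2.1. Take a vertex of the perturbed polyhedron at which $c$ is least among all its vertices. Let $I$ be its basis, define $d^i$ by $a_j'd^i=\delta_{ij}$ for $i,j\in I$, and put $S:=\{i\in I\mid c'd^i<0\}$.

For $i\in S$, the edge with direction $d^i$ cannot end at another vertex. Hence $d^i\in C$. Moreover, every $x\in F$ satisfies

$$c'(x-w)=\sum_{i\in I}(c'd^i)(a_i'x-b_i). \tag{2}$$

Thus $w$ is the lowest point of $F_S$, and (i) holds if $|S|\le h$.

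Otherwise choose $S_1\subset S$ with $|S_1|=h+1$, and let $G:=F_{I\setminus S_1}$. This face contains a segment from $w$ in each direction $d^i$, $i\in S_1$, so $\dim G=h+1$. By (2), $w$ is its highest point. Therefore $G$ is bounded. $\square$

## 3 Testing uniform saturation

**Proposition 3.1.** *For each integer $h\ge0$, the index $s$ is US if and only if both of the following conditions hold:*

*(a) Every nonempty face $F_S$ with $|S|\le h$ meets $H_s$.*

*(b) Every face $G$ of dimension $h+1$ for which $G\cap H_s$ is a facet of $G$ is unbounded.*

*Proof.* A nonempty face contains a vertex, and a bounded face is the convex hull of its vertices. By (1), both conditions are necessary.

Conversely, suppose that $s$ is not US. Apply Lemma 2.2 to the lowest vertex $w$ outside $H_s$.

In case (i), the face $F_S\cap H_s$ is empty, since a vertex of it would be lower than $w$. So (a) fails.

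In case (ii), all the other vertices of the bounded face $G$ are lower than $w$ and thus lie in $H_s$. Then $G$ is a pyramid with apex $w$ and base $G\cap H_s$, and (b) fails. $\square$

**Example 3.1.** Let $F=\{x\ge0_n\mid\sum_ix_i\le1\}$, and let $s$ be the index of $x_n\ge0$. Condition (a) holds for every $h<n$, although $s$ is not US. Hence (b) cannot be omitted.

Condition (a) becomes more expensive as $h$ grows. The next lemma shows that (b) becomes cheaper. Its point is that the constraints used to locate the facet can be chosen among those active on all of $G$, so they also reduce the dimension of the remaining search.

**Lemma 3.1.** *Let $L$ be a given rational affine subspace of dimension $p\ge h$. In time $O^*(m^{p-h+(n-p)/2})$ one can list a family of faces of $F$ that includes every $(h+1)$-dimensional face $G$ for which $G\cap L$ is a facet of $G$.*

*Proof.* For each $R\subset T$ with $|R|=p-h$, put $M:=L\cap H_R$. Discard $R$ unless $\dim M=h$ and $H_{T(M)}=M$. For the remaining sets, consider

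$$C_R:=\{d\mid a_t'd=0,\ t\in R;\ \ a_t'd\ge0,\ t\in T(M)\}.$$

The equations indexed by $R$ are independent, and the lineality space of $C_R$ is the direction space of $M$. Modulo this space, $C_R$ is a pointed cone in a space of dimension $n-(p-h)-h=n-p$. List its extreme rays by Lemma 2.1. For each ray $d$, output $F_S$, where $S=\{t\in T(M)\mid a_t'd=0\}$. This takes the stated time.

Now let $G$ be as in the statement and put $G_0:=G\cap L$. Since $G\not\subset L$, we have

$$L\cap H_{T(G)}=L\cap\operatorname{aff}G=\operatorname{aff}G_0.$$

So some $R\subset T(G)$ with $p-h$ elements gives $M=\operatorname{aff}G_0$. This $R$ is not discarded, because $G_0$ is a face of $F$. The feasible directions of $G$ at a relative interior point of $G_0$ form the face $\{d\in C_R\mid a_t'd=0,\ t\in T(G)\}$ of $C_R$. It has dimension $h+1$, so it is an extreme ray modulo the lineality space. The corresponding output is $G$. $\square$

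**Theorem 3.1.** *If $F^s\ne\emptyset$ and $p=\dim F^s$, then uniform saturation of $s$ can be decided in time $O^*(m^{e(n,p)})$. If $F^s=\emptyset$, then $s$ is not US.*

*Proof.* The last assertion follows from (1). For the first, compute $L:=\operatorname{aff}F^s$ by maximizing each slack over $F^s$. Every face $G$ satisfies $G\cap H_s=G\cap L$. Take

$$h:=\min\{p+1,\ \lceil(n+p)/4\rceil\}\le e(n,p)+1. \tag{3}$$

Condition (a) is checked with $O(m^h)$ linear programs.

If $h=p+1$, then (b) is vacuous. Otherwise $(n+p)/4\le h\le p$, and

$$p-h+\frac{n-p}{2}\le\frac{n+p}{4}=e(n,p).$$

Apply Lemma 3.1 and check (b) on each listed face by linear programming. $\square$

## 4 Listing the extreme points

The same two lemmas compute $\operatorname{conv}\operatorname{extr}F$, the smallest polytope $C$ such that $F=C+O^+F$, without computing the extreme rays of $O^+F$.

**Theorem 4.1.** *Let $F$ have $V$ vertices, whose affine hull has dimension $p$. Without knowing $V$ or $p$, one can list the vertices in either of the following times:*

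*(i) $O^*(m^{e(n,p)})$.*

*(ii) $O^*(V^3(Vm)^{n/3})$.*

*Proof.* Both procedures maintain a set $W$ of vertices. Initially $W$ consists of the lowest point of $F$.

(i) Put $L:=\operatorname{aff}W$, and define $h$ by (3) with $\dim L$ in place of $p$. Minimize $c$ over each nonempty $F_S$ with $|S|\le h$. If $h\le\dim L$, also maximize $c$ over each nonempty bounded face listed by Lemma 3.1. All the points obtained are vertices of $F$.

Suppose that $F$ has a vertex outside $L$, and let $w$ be the lowest one. We claim that $w$ is obtained. This is clear in case (i) of Lemma 2.2. In case (ii), all the other vertices of the bounded face $G$ lie in $L$. So $G$ is a pyramid with base $G\cap L$, which implies that $h\le\dim L$ and that $G$ is listed.

Add to $W$ one vertex outside $L$ and repeat. After at most $p+1$ rounds, each costing $O^*(m^{e(n,p)})$, no such vertex is found. Then $L=\operatorname{aff}\operatorname{extr}F$. List the vertices of $F\cap L$ by Lemma 2.1, and keep those that are vertices of $F$. This costs $O^*(m^{p/2})$, and $p/2\le e(n,p)$.

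(ii) Let $h:=\lceil n/3\rceil$. In each round, minimize $c$ over the faces $F_S$ with $|S|\le h$. Then, for each $W_0\subset W$ with $h+1$ elements such that $L:=H_{T(W_0)}$ has dimension $h$, apply Lemma 3.1 and maximize $c$ over the listed bounded faces. A round costs

$$O^*\big(m^h+V^{h+1}m^{(n-h)/2}\big).$$

Let $w$ be the lowest vertex not in $W$. In case (ii) of Lemma 2.2, take a facet $G_0$ of $G$ that avoids $w$. Its vertices belong to $W$, and $h+1$ affinely independent ones give $L=\operatorname{aff}G_0$. So $w$ is obtained in both cases. There are at most $V$ rounds. $\square$

**Corollary 4.1.** *If $F^s$ has $V\ge1$ vertices, then uniform saturation of $s$ can be decided in time $O^*(V^3(Vm)^{n/3})$.*

*Proof.* Run procedure (ii), and stop as soon as a vertex outside $H_s$ appears. $\square$

## 5 Sign certificates

In this section $n$ is fixed, and implied constants may depend on it. Form the matrix with rows $(a_t',-b_t)$, $t\in T$, and one further row $(0_n',1)$. By a *minor* we mean one of its determinants of order $n+1$. By Cramer's rule, $O(m)$ minors determine the signs of all entries of a tableau.

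A *certificate* for $\sigma$ is a set of minors such that $s$ is US in every system of the same format in which these minors have the same signs ($+$, $-$ or $0$) as in $\sigma$. If a correct test inspects only signs of minors, then the minors it inspects before accepting form a certificate.

**Proposition 5.1.** *If $s$ is US and $p=\dim F^s$, there is a certificate with $O(m^{e(n,p)+2})$ minors. If the number of vertices of $F^s$ is bounded by a constant, there is also one with $O(m^{n/3+2})$ minors.*

*Proof.* The outcome of each step in Theorem 3.1 and Corollary 4.1 is forced by the signs of suitable tableaux:

- The dimension of a flat $H_S$, and the set $T(H_S)$, are read from a tableau whose basis contains a maximal independent subset of $S$.
- Each linear program optimizes a slack or $c$ over some $F_S$. A terminal tableau shows that it is infeasible, is unbounded, or has an optimal vertex with a given active set. The sign of a reduced cost of $c$ is the first nonzero sign in rows $t_1,\dots,t_n$ of the column.
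- In Lemma 2.1, the signs of the visited tableaux show that their bases are feasible for the perturbed system. They also show that each edge is unbounded or leads to another visited basis, so that the list is complete.

Record these signs. The two procedures need $O(m^{e(n,p)+1})$ and $O(m^{n/3+1})$ tableaux, respectively. On any system with the recorded signs, every step has the same outcome, and the procedure accepts. $\square$

We now construct systems that have no much smaller certificate. Let $k_1,k_2\ge0$, $k:=k_1+k_2\ge1$, $N\geq 1$ and $\rho:=1/(2k)$. Consider the polygon

$$P:=\operatorname{conv}\{(\xi,\xi^2)\mid \xi=\rho,\ 1,\ 1+\rho,\ 2,\ \dots,\ N,\ N+\rho\}.$$

Call $(i,i^2)$, $i=1,\dots,N$, its *main* vertices. No two of them are adjacent. Write $P=\{u\mid g(u)\ge0,\ g\in\mathcal G\}$, with one affine function for each side. Let $g_i^-$ and $g_i^+$ be those vanishing at $(i,i^2)$. Put $h_i:=\kappa(g_i^-+g_i^+)$, where the rational $\kappa>0$ is so small that every $h_i\le1/(4k)$ on $P$.

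Let $\tau$ be a most frequent value of $i_1+\dots+i_{k_1}$ over the tuples $\mathbf i\in\{1,\dots,N\}^k$, and call the tuples with this value *critical*. There are $\Omega(N^{k-1})$ of them. If $k_1=0$, then $\tau=0$ and all $N^k$ tuples are critical.

The variables are $\lambda$, $u_j=(x_j,z_j)$ for $j\le k$, and $y_j$ for $j>k_1$. With $f:=\sum_{j\le k_1}x_j-\sum_{j>k_1}y_j$, let $\sigma(\varepsilon)$ be the system

$$\begin{aligned}
&\lambda\ge0 &&(\text{index } s),\\
&g(u_j,1+\lambda)+\varepsilon_{j,g}\lambda\ge0 &&(j\le k_1,\ g\in\mathcal G),\\
&g(u_j,\lambda)+\varepsilon_{j,g}\lambda\ge0 &&(j>k_1,\ g\in\mathcal G),\\
&y_j+h_i(u_j,\lambda)+\varepsilon_{j,i}\lambda\ge0 &&(j>k_1,\ 1\le i\le N),\\
&f=\tau-\tfrac14+\tau\lambda .
\end{aligned}$$

Here $\varepsilon$ is a vector of small parameters, and $\varepsilon_{j,g}=0$ for the one side of $P$ that has no main vertex. The equation is used to eliminate a variable other than $\lambda$. This leaves $O(N)$ inequalities in dimension $2k_1+3k_2$.

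Let $X$ be the set defined by the inequalities at $\lambda=0$. It is a copy of $P^{k_1}\times\mathbb R_+^{k_2}$. Let $\widetilde X=\prod_j\widetilde X_j$ be the set obtained by deleting their constant terms and putting $\lambda=1$. At $\varepsilon=0$,

$$\widetilde X_j=P\quad(j\le k_1),\qquad \widetilde X_j=\{(u,y)\mid u\in P,\ y\ge-\min_ih_i(u)\}\quad(j>k_1).$$

Each $\widetilde X_j$ has a nondegenerate vertex corresponding to the $i$-th main vertex of $P$. We call its two or three active inequalities the *group* $(j,i)$. Different groups are disjoint.

The displacement of this vertex is linear in the parameters of its group. Let $\theta_{j,i}(\varepsilon)$ be the resulting change of $f$. Every parameter of the group has a nonzero coefficient in $\theta_{j,i}$. For $j\le k_1$, this holds because no side of $P$ is vertical. For $j>k_1$, we have $\theta_{j,i}=\varepsilon_{j,i}-\kappa(\varepsilon_{j,g_i^-}+\varepsilon_{j,g_i^+})$. Finally, put

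$$\Theta_{\mathbf i}:=\sum_{j=1}^k\theta_{j,i_j}.$$

**Lemma 5.1.** *For small $\varepsilon$, the solution set of $\sigma(\varepsilon)$ contains no lines, and $F^s$ is a polytope of dimension $2k_1+k_2-1$, which is a simplex if $k_1=0$. Moreover, $s$ is US if and only if $\Theta_{\mathbf i}(\varepsilon)\ge0$ for every critical tuple $\mathbf i$.*

*Proof.* We have $F^s=X\cap\{f=\tau-1/4\}$, and $f$ takes values on both sides of $\tau-1/4$ on $X$. This gives the assertions about $F^s$. Since $F$ has a nonempty bounded face, it contains no lines.

Let $Y$ be the polyhedron defined by the inequalities alone. The perturbed polygons have the same normal fan as $P$, so the section of $Y$ at $\lambda>0$ is $X+\lambda\widetilde X$. Each point of this section is a point of $X\times\{0\}$ plus a nonzero recession direction of $Y$. Hence $Y$ has no vertex with $\lambda>0$.

The edges of $Y$ that meet $\{\lambda>0\}$ are therefore the half-lines $(v+\lambda\tilde v,\lambda)$, where $\tilde v$ is a vertex of $\widetilde X$ and $v$ is the corresponding vertex of $X$. The vertices of $F$ outside $H_s$ are the points at which these edges cross the hyperplane of the equation, that is, where

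$$\big(f(v)-\tau+\tfrac14\big)+\lambda\big(f(\tilde v)-\tau\big)=0,\qquad\lambda>0. \tag{4}$$

The fractional part of $f(v)$ lies in $[0,1/2]$. It is zero only when the first $k_1$ components of $v$ are main vertices. So either $f(v)\le\tau-1/2$ or $f(v)\ge\tau$.

At $\varepsilon=0$ we have $0\le f(\tilde v)-f(v)\le1/4$. Equality on the left holds only when the last $k_2$ components of $\tilde v$ correspond to main vertices. For small $\varepsilon$, every vertex of $\widetilde X$ is close to an unperturbed one.

Consequently, the two brackets in (4) are nonzero and have the same sign, unless $\tilde v$ corresponds to a critical tuple $\mathbf i$. In that case (4) reads $1/4+\lambda\Theta_{\mathbf i}=0$. The conclusion follows from (1). $\square$

Let $U$ be the linear space of those $\varepsilon$ for which each $\theta_{j,i}$ equals a number $\theta_j$ independent of $i$, and $\sum_j\theta_j=0$.

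**Lemma 5.2.** *Every minor of $\sigma(\varepsilon)$ is an affine function of $\varepsilon$. If it vanishes on $U$, then it is a scalar multiple of some $\Theta_{\mathbf i}$.*

*Proof.* Up to a constant factor, a minor $D$ is the determinant formed, before the elimination, by the chosen rows and the row of the equation. The parameters occur only in the column of $\lambda$. Thus $D$ is affine, and the coefficient of a parameter is the cofactor of its row in that column (zero if the row is absent).

Suppose that $D$ vanishes on $U$ but not identically. Then some cofactor is nonzero. After the column of $\lambda$ is deleted, the cofactors give the unique linear dependence among the rows, up to scale. So the rows with nonzero cofactor form a minimal dependent set $Z$.

Since $D$ vanishes whenever all the $\theta_{j,i}$ do, we can write $D=\sum_{j,i}\gamma_{j,i}\theta_{j,i}$. If $\gamma_{j,i}\ne0$, the whole group $(j,i)$ belongs to $Z$.

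We claim that, for each $j$, at most one $\gamma_{j,i}$ is nonzero. Without the column of $\lambda$, the rows with index $j$ lie in a space of dimension three. Hence $Z$ contains at most four of them, and if it contains four, it contains nothing else.

For $j>k_1$, this excludes two groups. For $j\le k_1$, two groups $(j,i)$ and $(j,l)$ would make up all of $Z$. The coefficients of $\theta_{j,i}$ combine the rows of its group into the affine function $i-x_j$. The dependence would thus read

$$\gamma_{j,i}(i-x_j)+\gamma_{j,l}(l-x_j)\equiv0,$$

which is impossible for $i\ne l$. This proves the claim.

Therefore $D=\sum_j\gamma_j\theta_{j,i_j}$ for some tuple $\mathbf i$. Vanishing on $U$ forces $\gamma_1=\dots=\gamma_k$. $\square$

**Theorem 5.1.** *Fix $n\ge4$ and $1\le p\le n-1$. For all large $m$, there are systems of $m$ inequalities in $\mathbb R^n$, with $s$ US, of each of the following kinds:*

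*(i) $F^s$ is bounded, $\dim F^s\le p$, and every certificate has $\Omega(m^{e(n,p)-3})$ minors.*

*(ii) $F^s$ is a simplex, and every certificate has $\Omega(m^{\lfloor n/3\rfloor})$ minors.*

*Proof.* Choose a small rational $\varepsilon^0\in U$ at which the only vanishing minors are those that vanish on all of $U$. Let $\eta>0$ be rational and much smaller still. Obtain $\varepsilon^1$ from $\varepsilon^0$ by a change of order $\eta$ that increases every $\theta_{j,i}$ by $\eta$. Then all the $\Theta_{\mathbf i}$ equal $k\eta$, so $s$ is US in $\sigma(\varepsilon^1)$.

For a critical tuple $\mathbf i$, obtain $\varepsilon^{\mathbf i}$ from $\varepsilon^1$ by decreasing only the $k$ numbers $\theta_{j,i_j}$, each by $k\eta/(k-\frac12)$. Then

$$\Theta_{\mathbf i}=k\eta\Big(1-\frac{k}{k-\frac12}\Big)<0,\qquad \Theta_{\mathbf l}\ge k\eta\Big(1-\frac{k-1}{k-\frac12}\Big)>0\quad(\mathbf l\ne\mathbf i).$$

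By Lemma 5.1, $s$ is not US in $\sigma(\varepsilon^{\mathbf i})$. By Lemma 5.2 and the smallness of $\eta$, the only minors that change sign are nonzero multiples of $\Theta_{\mathbf i}$. A certificate for $\sigma(\varepsilon^1)$ must contain one of these for every critical tuple. Different tuples require different minors.

It remains to choose $k_1$ and $k_2$. For (ii), take $k_1=0$ and $k_2=\lfloor n/3\rfloor$. For (i) with $p\le n/3$, take $k_1=0$ and $k_2=p$. For (i) with $p>n/3$, take

$$k_1=\Big\lfloor\frac{3p-n}{4}\Big\rfloor,\qquad k_2=\Big\lfloor\frac{n-p}{2}\Big\rfloor.$$

In this last case, $2k_1+3k_2\le n$, $2k_1+k_2\le p$ and $k-1\ge(n+p)/4-3$.

Take $N$ proportional to $m$. To reach exactly $n$ and $m$, add variables fixed at zero by pairs of inequalities, and add copies of $0_n'x\ge-1$. Each new minor is zero or, up to sign, an old one. $\square$

**Remark 5.1.** The same bounds hold for procedures that list a basis for each vertex by inspecting signs of minors. Such a procedure must distinguish $\sigma(\varepsilon^1)$ from every $\sigma(\varepsilon^{\mathbf i})$, which has an additional vertex.

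## 6 Unrestricted algorithms

We now allow arbitrary computations with the coefficients. The results of this section are reductions.

**Lemma 6.1.** *Let $Q\subset\mathbb R^d$ be a nonempty rational polytope given by inequalities. Let $h_{j,i}$, $1\le j\le k$, be finitely many rational affine functions that are nonnegative on $Q$, and put $\mu:=\sum_j\min_ih_{j,i}$. In polynomial time one can build a system in $\mathbb R^{d+k+1}$ in which $F^s$ is a $k$-simplex, and $s$ is US if and only if $\mu$ has no zero on $Q$. It has one inequality for each inequality of $Q$, one for each $h_{j,i}$, and two more.*

*Proof.* The concave function $\mu$ attains its minimum on $Q$ at a vertex. So we can compute a rational $\gamma>0$ of polynomial size such that this minimum is either $0$ or at least $\gamma$. In the variables $(u,\lambda,y)$, take the homogenized inequalities of $Q$ together with

$$\lambda\ge0\ \ (\text{index }s),\qquad y_j\le h_{j,i}(u,\lambda),\qquad\sum_jy_j\ge\gamma\lambda-1.$$

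If $\lambda=0$, then $u=0_d$. Thus $F^s$ is the simplex $\{y\le0_k,\ \sum_jy_j\ge-1\}$.

Suppose that $h_{j,i_j}(v)=0$ for all $j$, for some $v\in Q$. The equations $h_{j,i_j}(u,\lambda)=0$ define a face of $F$. On this face $y\le0_k$ and $\lambda\le1/\gamma$, so it is bounded. It contains the point $(v/\gamma,1/\gamma,0_k)$, and hence it has a vertex outside $H_s$.

Suppose instead that $\mu\ge\gamma$ on $Q$, and take $(u,\lambda,y)\in F$ with $\lambda>0$. Put

$$\bar y_j:=\min_ih_{j,i}(u,\lambda),\qquad r:=\sum_j\bar y_j-\gamma\lambda\ge0,\qquad y^0:=\frac{y-\bar y}{1+r}.$$

Then $(0_d,0,y^0)\in F^s$, and $(u,\lambda,\bar y+ry^0)$ is a nonzero element of $O^+F$. Their sum is $(u,\lambda,y)$, which is therefore not a vertex. $\square$

**Proposition 6.1.** *Deciding whether some $k$ of $N\ge k$ given vectors in $\mathbb Q^k$ are linearly dependent reduces to at most $k$ tests of uniform saturation in $\mathbb R^{4k+1}$. Each test has $O(kN)$ inequalities, and its face $F^s$ is a $k$-simplex.*

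*Proof.* Scale the vectors $v_1,\dots,v_N$ so that $\|v_i\|_1\le1/2$. For $l\le k$, define $Q_l\subset\mathbb R^{3k}$ by $w\in[-1,1]^k$, $w_l=1$, $x\in[1,N]^k$, $x_j+1\le x_{j+1}$, and

$$2ix_j-i^2+\tfrac12|x_j-i|+|v_i'w|\le z_j\le N^2\qquad\text{for all }j,i.$$

The function $h_{j,i}:=z_j-2ix_j+i^2$ is nonnegative on $Q_l$. It vanishes only if $x_j=i$ and $v_i'w=0$. So a zero of $\mu$ gives $k$ different indices whose vectors are orthogonal to $w\ne0_k$.

Conversely, let $i_1<\dots<i_k$ index dependent vectors. Normalize a common orthogonal vector so that $w_l=\|w\|_\infty=1$, and take $x_j=i_j$ and $z_j=i_j^2$. This is a zero of $\mu$ in $Q_l$. Apply Lemma 6.1 to each nonempty $Q_l$. $\square$

For fixed $k$, this problem includes affine degeneracy testing in $\mathbb R^{k-1}$, for which the best exponent known to us is $k-1$ (see Erickson and Seidel (1995)). So, for $n\ge4p+1$, an exponent below $p-1$ in Theorem 3.1 would improve on it.

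The remaining reductions start from formulas in conjunctive normal form. Fix $0<\delta<1$, and put $q:=\lceil(\log_2\nu)^2\rceil$ and $k:=\lceil\nu/q\rceil$. Given a polytope $Q$, a linear function $\varphi$ and an integer $\tau$, call a vertex $v$ of $Q$ *marked* if $|\varphi(v)-\tau|<3/4$.

**Lemma 6.2.** *From a formula with $\nu$ variables and at most $\nu^{2-\delta}$ clauses, one can build in time $2^{o(\nu)}$ a list of triples $(Q,\varphi,\tau)$. Each $Q\subset\mathbb R^{2k}$ is given by $O(k2^q)$ inequalities, exactly $2k$ of which are active at each vertex, and all numbers have size polynomial in $\nu$. Moreover:*

*(i) The formula is satisfiable if and only if some triple has a marked vertex.*

*(ii) At a marked vertex, $\tau\le\varphi\le\tau+1/4$. The function $\varphi$ strictly increases along $k$ of its edges and strictly decreases along the other $k$.*

*(iii) There are $O(k2^q)$ explicit affine functions $h_{j,i}$, $1\le j\le k$, nonnegative on $Q$, such that $\sum_j\min_ih_{j,i}$ vanishes on $Q$ exactly at the vertices.*

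*Proof.**Step 1: short clauses and few occurrences.* While some clause has more than $q$ literals, branch: either shorten it to its first $q$ literals, or make all of these false. The second choice occurs at most $\nu/q$ times on a branch. So there are $2^{O((\nu/q)\log\nu)}=2^{o(\nu)}$ branches.

Next, try all values of the variables that occur in more than $\Delta:=\nu^{1-\delta/2}$ clauses. There are at most $q\nu^{1-\delta/2}=o(\nu)$ such variables. Discard any formula with an empty clause. We treat each remaining formula separately.

*Step 2: residues.* Split the variables into $k$ blocks of size $q$, adding unused variables if necessary. Put $N:=2^q+2$. Number the assignments of each block by $i=2,\dots,N-1$. The values $1$ and $N$ are *dummies*, under which all literals of the block count as false.

A clause shares a block with at most $q^2\Delta$ clauses, itself included. So the clauses can be split greedily into at most $q^2\Delta$ classes, in such a way that each block meets at most one clause of each class.

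Add one more class of $k$ artificial clauses. The $j$-th one meets only block $j$, and it is false exactly when that block has a dummy value. Assign to the classes distinct primes greater than $k$, chosen as small as possible, and let $\Pi$ be their product. Then $\log\Pi=O(q^2\Delta\log\nu)$.

By the Chinese remainder theorem, define integers $r_{j,i,l}\in[0,\Pi)$, for $0\le l<j$, and $r_j\in[\Pi,2\Pi)$. Modulo the prime of a class, they are $0$ except in the following cases:

- $r_{j,i,l}\equiv1$ if the class has a clause meeting block $j$, the value $i$ does not satisfy that clause, and the preceding block of the clause is $l$ (with $l=0$ if there is none).
- $r_j\equiv1$ if the class has a clause whose last block is $j$.

Put $\Lambda:=3k\Pi N$ and $B:=\Pi\Lambda^{q+3}+1$. Then $q\log B=o(\nu)$. Define

$$\xi_{j,i}(x):=2\Pi i+r_{j,i,0}+\frac1B\sum_{1\le l<j}r_{j,i,l}\,x_l,\qquad\varphi(x):=B^{q-1}\sum_jr_jx_j.$$

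For $\mathbf i\in\{1,\dots,N\}^k$, let $x(\mathbf i)$ solve the triangular system $x_j=\xi_{j,i_j}(x)$, $j\le k$. Write this system as $x=b+B^{-1}Ex$, where $b$ and the strictly lower triangular matrix $E$ are nonnegative and integral. With $r=(r_1,\dots,r_k)'$, we obtain

$$\varphi(x(\mathbf i))=\sum_{t\ge0}B^{q-1-t}\,r'E^tb,\qquad 0\le r'E^tb\le\Lambda^{t+2}.$$

The terms with $t<q$ add up to an integer $\tau(\mathbf i)\in[0,B^q]$. The other terms add up to at most $2\Lambda^{q+2}/B\le1/4$.

Since $B\equiv1\pmod\Pi$, we have $\tau(\mathbf i)\equiv\sum_{t<q}r'E^tb\pmod\Pi$. Expand the right-hand side as a sum over increasing sequences of at most $q$ blocks. Modulo the prime of a class, a sequence contributes $1$ if it is the sequence of blocks of a false clause of that class, and $0$ otherwise. This uses the fact that each block meets at most one clause of the class.

A class has at most $k$ clauses, and its prime exceeds $k$. Hence

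$$\Pi\mid\tau(\mathbf i)\iff\mathbf i\text{ has no dummy value and satisfies the formula.} \tag{5}$$

*Step 3: the polytope.* Let $Q$ be defined by the following inequalities, for $j=1,\dots,k$:

$$\xi_{j,1}(x)\le x_j\le\xi_{j,N}(x),\qquad \sum_{i\le t}\big(x_j-\xi_{j,i}(x)\big)\le z_j\quad(1\le t<N),\qquad z_j\le3\Pi N^2.$$

By induction on $j$, every feasible point satisfies $0\le x_j\le3\Pi N$ and $2\Pi i\le\xi_{j,i}(x)\le2\Pi i+\Pi$. In particular, $\xi_{j,1}(x)<\dots<\xi_{j,N}(x)$.

Once the earlier variables are fixed, the inequalities with index $j$ therefore describe a polygon in $(x_j,z_j)$ with $N+2$ sides. Its lower vertices have abscissae $\xi_{j,1},\dots,\xi_{j,N}$, and its two upper vertices have abscissae $\xi_{j,1}$ and $\xi_{j,N}$.

At most two inequalities with each index $j$ can be active. By the triangular structure, the active inequalities are independent. So the vertices of $Q$ are exactly the points at which each $(u_j):=(x_j,z_j)$ is a vertex of its polygon. Every vertex has $x=x(\mathbf i)$ for some $\mathbf i$, and every $\mathbf i$ occurs.

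List $(Q,\varphi,\tau)$ for all multiples $\tau$ of $\Pi$ in $[0,B^q]$. A vertex is marked exactly when $\tau(\mathbf i)=\tau$. So (5) gives (i), and shows that marked vertices have no dummy value.

The $2k$ edges at such a vertex increase or decrease one coordinate $x_j$ and keep the earlier coordinates fixed. Since $E\ge0$, the later coordinates $x_l$ move weakly in the same direction as $x_j$. The coefficients of $\varphi$ are positive, so (ii) follows.

For (iii), let the $h_{j,i}$ be the sums of the slacks of two consecutive sides of the $j$-th polygon. $\square$

**Theorem 6.1.** *Fix $\beta>0$ and $0<\delta<1$. Suppose that one algorithm, working in all dimensions $n$, solves one of the following problems for $m$ inequalities in time $O^*(n^{O(n)}m^{\beta n})$:*

*(a) Deciding uniform saturation.*

*(b) Counting the vertices of a simple polytope.*

*(c) Computing the volume of a polytope to a number of binary places given in unary.*

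*(d) Deciding uniform saturation when $F^s$ is a simplex.*

*Then satisfiability of formulas with $\nu$ variables and at most $\nu^{2-\delta}$ clauses, of arbitrary width, can be decided in time $2^{(2\beta+o(1))\nu}$ in cases (a)–(c), and in time $2^{(3\beta+o(1))\nu}$ in case (d).*

*Proof.* By Lemma 6.2, it suffices to test each triple for a marked vertex. By (ii), a marked vertex does not minimize $\varphi$ on $Q$. We may thus discard the triple unless $Q$ meets the hyperplane $\{\varphi=\tau-1/2\}$. Put $Q(\omega):=Q\cap\{\varphi\le\omega\}$.

(a) Consider

$$F:=\{(u,\lambda)\mid\lambda\ge1,\ u\in\lambda Q,\ \varphi(u)\le\lambda(\tau+\tfrac12)-1\}\subset\mathbb R^{2k+1},$$

and let $s$ be the index of $\lambda\ge1$. A point of $F$ with $\lambda>1$ is a vertex if and only if $u/\lambda$ is a vertex of $Q$ and $\varphi(u/\lambda)=\tau+1/2-1/\lambda$. Such a point exists exactly when $Q$ has a marked vertex.

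(b) The polytopes $Q(\tau\pm1/2)$ are simple. Their vertices are the vertices of $Q$ below the cutting hyperplane and the points where edges of $Q$ cross it. By (ii), both hyperplanes cross the same number of edges. So the two vertex counts differ by the number of marked vertices.

(c) Let $d^1,\dots,d^{2k}$ be the edge directions at a marked vertex $v$, and put

$$w_v:=\frac{|\det(d^1,\dots,d^{2k})|}{(2k)!\,\prod_l|\varphi(d^l)|}.$$

For $|\omega-\tau|\le1/2$, the signed decomposition of Lawrence (1991) gives

$$\operatorname{vol}Q(\omega)=\pi(\omega)+(-1)^k\sum_{v\text{ marked}}w_v\,\max\{0,\omega-\varphi(v)\}^{2k},$$

where $\pi$ is a polynomial of degree at most $2k$. To handle edges on which $\varphi$ is constant, apply the decomposition to a generic small tilt of $\varphi$ and pass to the limit. No such edge contains a marked vertex.

Interpolate $\pi$ from $2k+1$ equally spaced points of $[\tau-1/2,\tau]$, and compare $\pi(\tau+1/2)$ with $\operatorname{vol}Q(\tau+1/2)$. The difference is zero if there is no marked vertex. Otherwise its absolute value is at least $2^{-\operatorname{poly}(\nu)}$. So polynomially many binary places suffice.

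(d) Apply Lemma 6.1 to $Q\cap\{|\varphi-\tau|\le1/2\}$ and the functions in (iii). The resulting dimension is $3k+1$.

In every case there are $2^{o(\nu)}$ calls, with $n=O(\nu/q)$ and $\log_2m=q+O(\log\nu)$. Hence $n^{O(n)}$ and the polynomial factor are $2^{o(\nu)}$, while $m^k=2^{(1+o(1))\nu}$. The stated bounds follow. $\square$

**Remark 6.1.** (a) By Theorem 3.1 and Corollary 4.1, the value $\beta=1/2$ is attained in case (a), and $\beta=1/3$ in case (d). Any smaller value would beat exhaustive search for these formulas by an exponential factor.

(b) A subexponential algorithm for 3-SAT was announced in 2026 (see the account in Alman et al. (2026)), so no hypothesis about clauses of bounded width is invoked here. For $\nu^{3/2}$ clauses of unbounded width, for example, we know of no algorithm running in time $(2-\epsilon)^\nu$ with $\epsilon>0$.

(c) The dimension grows with $\nu$ in Theorem 6.1. In the interior of the range $n/3<p<n$, optimality of $(n+p)/4$ has been proved only for tests based on signs of minors. Whether it holds there for unrestricted algorithms remains open.
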